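# Prediction Markets That Are Budget Additive up to a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

A market maker is *budget additive* if several traders with one belief, trading in turn, act like a single trader who holds all their money. Devanur, Dudík, Huang and Pennock proved this under an acute angles condition, and it can fail without that condition. We show that every market with finitely many outcomes has a bounded-loss market maker that is budget additive up to a logarithmic factor. We measure the effect of traders by how much they reduce the Bregman divergence between the market and their belief. Traders are myopic and risk neutral and trade once. Beliefs and opening prices lie in the interior of the payoff polytope.

Under the quadratic cost, $k$ traders with equal budgets lose a factor of at most $\frac12\ln k+3$, whatever the securities are. No market maker with locally Lipschitz prices improves the constant $\frac12$, whereas the log-partition market maker can lose a factor arbitrarily close to $k$. We then remove the dependence on the crowd. If the payoff polytope is given by $m$ integer inequalities with subdeterminants at most $\Delta$, an explicit market maker loses only $O(\log(m\Delta))$, for any number of traders and any budgets. For betting on the ranking of $d$ candidates this is $O(\log d)$.

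## 1. INTRODUCTION

Prediction markets are meant to collect information from many people, each of whom can risk only a little. It therefore matters whether a thousand informed traders with one dollar each do as much for the forecast as one informed trader with a thousand dollars.

[Devanur et al. n.d.] posed this question for cost function based markets. They used the natural budget constraint of [Fortnow and Sami 2012], which caps a trader's loss in every outcome. They showed that the two situations lead to the same prices if the payoffs and the cost function satisfy an acute angles condition. The condition holds for the logarithmic market scoring rule (LMSR) on a complete market, and for independent copies of such markets. But exact additivity can fail already with three outcomes [Devanur et al. 2015], and these papers do not bound the damage when it does. A designer whose securities are logically related is thus left without a guarantee.

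The damage can be severe. A trader with little money favors cheap long shots, and buying them can obstruct more valuable trades. A large trader would leave the long shots alone, while later small traders cannot afford to sell them back.

We measure the damage by the *price of splitting*. This is the worst ratio between the expected profit of the single trader and the total expected profit of the crowd. Expected profit equals the decrease in the divergence between the market and the belief, so the ratio also compares the improvements in the forecast. Throughout, traders are myopic, trade once and share their belief, and beliefs and opening prices are interior. Our results are the following.

— **A guarantee for all markets.** Under the quadratic cost, the price of splitting into $k$ equal budgets is at most $\frac12\ln k+3$ (Theorem 4.1). The bound does not depend on the number of securities or on their payoffs. It also holds for the guaranteed profits of traders with a set theoretic belief.

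— **A guarantee for all crowds.** Let the payoff polytope be given by $m$ integer inequalities with subdeterminants at most $\Delta$. We give a market maker whose price of splitting for point beliefs is $O(\log(m\Delta))$, however the budget is divided (Theorem 5.2). This is $O(\log d)$ for rankings of $d$ candidates, and $O(n^2\log n)$ for any $n\ge2$ binary securities.

— **Matching lower bounds.** For each large $k$ there is a market with two securities in which every market maker with locally Lipschitz prices loses a factor $(\frac12-o(1))\ln k$ (Theorem 6.2). So the quadratic cost is asymptotically optimal in the worst case over markets. The same markets show that the order $\log(m\Delta)$ cannot be improved for this class of market makers.

— **The choice of market maker matters.** The log-partition cost, which is the usual combinatorial version of LMSR, can lose a factor arbitrarily close to $k$. The quadratic cost can lose a factor $\Omega(n)$ with unequal budgets, in a market where the new cost loses $O(\log n)$ (Section 6.3).

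The proofs view a crowd as a sequence of projections onto shrinking copies of the payoff polytope. The new market maker has the property that, at each instant, the motion is concentrated on securities whose prices have about the same order of magnitude. Trades at very different magnitudes are then nearly orthogonal and cannot obstruct each other.

### Other related work

The effect of budgets on equilibrium prices was studied by [Eisenberg and Gale 1959] and [Manski 2006]. LMSR is due to [Hanson 2007], and computing its prices for rankings is #P-hard [Chen et al. 2008]. We build market makers by convex conjugation, following [Abernethy et al. 2011]. Ours applies a power scoring rule (see [Selten 1998]) to the slacks of the inequalities.

Lemma 3.1 recasts the optimality conditions of [Devanur et al. n.d.], and the curves in Section 5.2 are their perpendiculars. The duality between worst-case profit and projection goes back to [Grünwald and Dawid 2004]. Shrunken payoff polytopes appear as an algorithmic device in [Kroer et al. 2016].

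Comparing many small steps with one large step is also a theme in regression and imaging. Conditions for exact agreement are given by [Efron et al. 2004] and [Burger et al. 2016]. Our Scale Lemma draws on ideas from linear programming: weight-independent bounds for least squares [Stewart 1989; Todd 1990], separation of scales [Vavasis and Ye 1996], and the use of circuits to obtain both [Dadush et al. 2020].

## 2. PRELIMINARIES

We identify each outcome with the vector of payoffs of the $n$ securities. A *market* is thus a finite set $\Omega\subset\mathbb R^n$, with payoff polytope $\mathcal M=\operatorname{conv}\Omega$. After deleting redundant securities, we may assume that $\mathcal M$ has nonempty interior.

A *market maker* is a differentiable convex function $C:\mathbb R^n\to\mathbb R$ whose conjugate $R=C^*$ is finite on $\mathcal M$. The last condition says that its loss is bounded. The price in state $q$ is $\nabla C(q)$, and every interior point of $\mathcal M$ is a price. Moving the state from $q$ to $q'$ has expected profit

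$$U(q',y;q)=(q'-q)\cdot y-C(q')+C(q)$$

when the expected payoff vector is $y$. The Bregman divergence $D(q,y)=C(q)+R(y)-q\cdot y$ is nonnegative and vanishes at $y=\nabla C(q)$. For $y\in\mathcal M$,

$$U(q',y;q)=D(q,y)-D(q',y). \tag{1}$$

*Example 2.1.* The quadratic cost is $C(q)=\frac12\|q\|^2$. Its price equals its state, and $D(q,y)=\frac12\|q-y\|^2$.

*Example 2.2.* The log-partition cost is $C(q)=\ln\sum_{\omega\in\Omega}e^{q\cdot\omega}$.

A *belief* is a nonempty compact convex set $\mathbb B\subset\operatorname{int}\mathcal M$. A *point belief* is a singleton $\{\mu\}$. A trader with budget $b>0$ who finds the market in state $q$ solves

$$\max_{q'}\ \min_{\mu\in\mathbb B}U(q',\mu;q)\qquad\text{s.t.}\quad U(q',\omega;q)\ge-b\quad\forall\omega\in\Omega. \tag{2}$$

We call the optimal value his *gain*. It is nonnegative. It is attained, because the objective tends to $-\infty$ at infinity when $\mathbb B$ is interior. Ties may be broken arbitrarily.

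A *crowd* consists of traders with a common belief and budgets $b_1,\dots,b_k$. They trade in this order from a state $q_0$ whose price $x_0$ is in $\operatorname{int}\mathcal M$. Trader $j$ gains $v_j$ and leaves the state $q_j$, with price $x_j$. Put

$$B=\sum_jb_j,\qquad V=\sum_jv_j,$$

and let $V^*$ be the gain of one trader with the same belief and budget $B$ who starts from $q_0$. For a point belief, Eq. (1) gives $V=D(q_0,\mu)-D(q_k,\mu)$.

The *price of splitting* for a class of crowds is the supremum of $V^*/V$ over that class, omitting instances with $V^*=0$. By concavity of $U$, the first trader can afford a $b_1/B$ fraction of the single trader's trade, and it gains him at least $(b_1/B)V^*$. So for $k$ equal budgets the price of splitting is never more than $k$.

## 3. BUDGET CONSTRAINTS AND NESTED PROJECTIONS

For $t\in[0,1]$ define

$$\mathcal M_t=t\,\mathbb B+(1-t)\,\mathcal M .$$

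These sets shrink from $\mathcal M$ to $\mathbb B$, and they lie in $\operatorname{int}\mathcal M$ for $t>0$. A budget-constrained trader projects the market onto one of them.

LEMMA 3.1. *Let $q'$ solve Eq. (2), with gain $v$ and price $x'$, and let $g(y)=b+U(q',y;q)$. Then $g\ge s(b+v)$ on $\mathcal M_s$ for every $s\in[0,1]$. Moreover, there is $t\in(0,1]$ such that $x'\in\mathcal M_t$ and $g(x')=t(b+v)$. The price $x'$ minimizes $D(q,\cdot)$ over $\mathcal M_t$.*

PROOF. The affine function $g$ is nonnegative on $\mathcal M$ and at least $b+v$ on $\mathbb B$. This proves the first claim.

Write the constraint as $\min_{z\in\mathcal M}U(q',z;q)\ge-b$. It is a concave constraint that holds strictly at $q'=q$, so the KKT conditions apply. They give a multiplier $\eta\ge0$, a minimizer $\mu$ of $g$ on $\mathbb B$, and a minimizer $z$ of $g$ on $\mathcal M$, such that

$$(\mu-x')+\eta(z-x')=0,\qquad \eta\,g(z)=0 .$$

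With $t=1/(1+\eta)$ we get $x'=t\mu+(1-t)z$ and $g(x')=t(b+v)$.

Finally, $D(q,y)=g(y)-b+D(q',y)$, and $x'$ minimizes both $g$ and $D(q',\cdot)$ over $\mathcal M_t$. $\square$

Let $t_j$ be the parameter that the lemma assigns to trader $j$, and set $t_0=0$. For $j\ge1$ put $r_j=1/t_j-1$. This is the multiplier of his budget constraint, that is, his marginal rate of return.

LEMMA 3.2. *For $1\le j\le k$:*

(a) $v_j=r_jb_j+D(q_{j-1},x_j)/t_j=(1-t_j)(b_j+v_j)+D(q_{j-1},x_j)$;

(b) $D(q_{j-1},x_j)+D(q_j,x_{j-1})\le(t_j-t_{j-1})(b_j+v_j)$;

(c) $V^*\le r_jB+D(q_0,x_j)/t_j$.

*In particular, $t_j$ is nondecreasing in $j$, and $r_kB\le V$.*

PROOF. Let $g$ be the function of Lemma 3.1 for trader $j$. By that lemma and Eq. (1),

$$b_j+D(q_{j-1},x_j)=g(x_j)=t_j(b_j+v_j),$$

$$b_j-D(q_j,x_{j-1})=g(x_{j-1})\ge t_{j-1}(b_j+v_j).$$

The first line rearranges to (a), and subtracting the second gives (b).

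For (c), let $g^*$ be the corresponding function for the single trader. Since $x_j\in\mathcal M_{t_j}$,

$$t_j(B+V^*)\le g^*(x_j)\le B+D(q_0,x_j).$$

Monotonicity follows from (b). Then (a) gives $V\ge\sum_jr_jb_j\ge r_kB$. $\square$

By part (c), it suffices to show that a crowd cannot move the price far while earning little.

## 4. APPROXIMATE BUDGET ADDITIVITY OF THE QUADRATIC COST

THEOREM 4.1. *Under the quadratic cost, in every market and for every crowd with $V^*>0$,*

$$\frac{V^*}{V}\le 3+\frac12\ln\min\Big\{\frac B{b_1},\ 1+\frac BV\Big\}.$$

*In particular, the price of splitting into $k$ equal budgets is at most $\frac12\ln k+3$.*

The second term in the minimum does not depend on how the budget is divided. For instance, any crowd that expects to earn one percent on its money gains at least a sixth as much as the single trader.

PROOF. Let $p\ge1$ be the first index with $r_pB\le V$, and let $d_j=\|x_j-x_{j-1}\|$. Lemma 3.2(a) gives

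$$d_j^2\le 2t_p\,v_j\qquad(j\le p). \tag{3}$$

We also claim that

$$d_j^2\le v_j\int_{t_{j-1}}^{t_j}\frac{dt}{1-t}\qquad(j<p). \tag{4}$$

We may assume $d_j>0$. Part (b) says that $b_j+v_j\ge d_j^2/(t_j-t_{j-1})$. Substituting this into the second form of (a) gives

$$v_j\ge d_j^2\,\frac{1-(t_{j-1}+t_j)/2}{t_j-t_{j-1}} .$$

The midpoint rule underestimates the integral of the convex function $1/(1-t)$, so Eq. (4) follows.

Suppose that $d_j^2\le v_j\phi_j$ for all $j\le p$. By Cauchy–Schwarz, $\|x_p-x_0\|^2\le V\sum_{j\le p}\phi_j$. Part (c) then yields

$$\frac{V^*}V\le1+\frac1{2t_p}\sum_{j\le p}\phi_j .$$

If $p=1$, Eq. (3) bounds this by $2$. Otherwise use Eq. (3) for $j=1$ and $j=p$, and Eq. (4) in between:

$$\frac{V^*}V\le3+\frac12\int_{t_1}^{t_{p-1}}\frac{dt}{t(1-t)}=3+\frac12\ln\frac{r_1}{r_{p-1}} .$$

Since $r_1\le V/b_1$ and $r_{p-1}>V/B$, the first bound follows.

For the second bound use Eq. (3) only for $j=p$. With $r=r_{p-1}>V/B$,

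$$\frac{V^*}V\le2+\frac1{2t_{p-1}}\ln\frac1{1-t_{p-1}}=2+\frac{1+r}2\ln\Big(1+\frac1r\Big)\le\frac52+\frac12\ln\Big(1+\frac BV\Big).\qquad\square$$

Theorem 4.1 compares the crowd with the single trader at each opening price. If we compare only their worst cases, nothing is lost.

PROPOSITION 4.2. *Take the quadratic cost and a point belief $\mu$, and let $\rho=\max_{\omega}\|\omega-\mu\|$. However $B$ is divided, the supremum of $\|x_k-\mu\|$ over opening prices is $\max\{0,\rho-\sqrt{2B}\}$.*

PROOF. Moving straight towards $\mu$, from distance $d$ to distance $d'\le d$, loses at most

$$\tfrac12(d'^2-d^2)+(d-d')\rho=\tfrac12\big[(\rho-d')^2-(\rho-d)^2\big]$$

in any outcome. An optimal trade ends at least as close to $\mu$ as any affordable trade. So trader $j$ either reaches $\mu$ or increases $(\rho-\|x-\mu\|)^2$ by at least $2b_j$. This proves the upper bound.

Conversely, the combined trade loses at most $B$ in every outcome. Hence $\frac12\|x_k-x_0\|^2=-U(q_k,x_0;q_0)\le B$. Now let $x_0$ approach an outcome at distance $\rho$ from $\mu$. $\square$

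## 5. CROWDS OF ARBITRARY SIZE

The bound of Theorem 4.1 grows when both the stakes and the returns become small. In this section we obtain a bound that depends only on the market. The belief is a point $\mu$ throughout.

### 5.1. The power cost

Let $\mathcal M=\{x:Ax\le c\}$, where $A$ is an integer $m\times n$ matrix without zero rows and $c$ is an integer vector. Let $\Delta$ be the largest absolute value of a square subdeterminant of $[A\mid c]$, and put

$$K=(m+1)\Delta .$$

The vector of slacks is $\ell(x)=c-Ax$. Each $\ell_i$ is a portfolio with nonnegative payoff, and $\ell_i(x)$ is its price.

The *power cost* is

$$C(q)=\max_{x\in\mathcal M}\,[\,q\cdot x-R(x)\,],\qquad R(x)=\frac23\sum_{i=1}^m\ell_i(x)^{3/2}.$$

The function $R$ is bounded and strongly convex on $\mathcal M$. So the loss is bounded, and the prices are Lipschitz and lie in $\mathcal M$. They are obtained by solving a convex program with $m$ linear constraints. An interior price $x$ corresponds to the unique state $\nabla R(x)$.

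We need one elementary inequality. If a slack changes from $\beta^2$ to $\alpha^2$, with $\alpha,\beta\ge0$, its contribution to the divergence is

$$\tfrac13(\alpha-\beta)^2(2\alpha+\beta)\le(\alpha-\beta)^2(\alpha+\beta)=(\alpha^{3/2}-\beta^{3/2})^2-\alpha\beta(\sqrt\alpha-\sqrt\beta)^2 .$$

Therefore

$$D(q_0,x_k)\le\sum_i\big(\ell_i(x_k)^{3/4}-\ell_i(x_0)^{3/4}\big)^2. \tag{5}$$

### 5.2. Perpendiculars

We join the prices of the crowd by a curve. Let $T=t_k$. For $t\in[t_{j-1},t_j]$, let $x(t)$ be the minimizer of $D(q_{j-1},\cdot)$ over

$$\mathcal M_t=\{x:\ell(x)\ge t\,\ell(\mu)\}.$$

By Lemma 3.1 and strict convexity, this is a continuous curve $x:[0,T]\to\operatorname{int}\mathcal M$ with $x(t_j)=x_j$.

The curve is semialgebraic. So, apart from finitely many values of $t$, it is continuously differentiable and the tight set

$$S=\{i:\ell_i(x(t))=t\,\ell_i(\mu)\}$$

is locally constant. At these values of $t$ write $\ell=\ell(x(t))$ and

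$$\xi=t\,\frac{d\ell}{dt},\qquad z_i=\ell_i^{-1/4}\xi_i,\qquad\lambda=\|z\| .$$

Let $W$ be the column space of $A$, so that $\xi\in W$.

LEMMA 5.1. *We have $\xi_i=\ell_i$ for $i\in S$, and*

$$\sum_i\ell_i^{-1/2}\xi_i\gamma_i=0\quad\text{for every }\gamma\in W\text{ that vanishes on }S. \tag{6}$$

*Moreover,*

$$V=\int_0^T\frac{1-t}{2t^2}\,\lambda^2\,dt. \tag{7}$$

PROOF. The first claim follows by differentiating $\ell_i=t\ell_i(\mu)$.

Let $A_S$ consist of the rows of $A$ in $S$. By optimality, $\nabla R(x(t))-q_{j-1}$ is orthogonal to $\ker A_S$. Hence so is its derivative $\nabla^2R\,\dot x$. Since $\nabla^2R=\frac12A^{\mathsf T}\operatorname{diag}(\ell_i^{-1/2})A$, this is Eq. (6).

The vector $\mu-x-(1-t)\dot x$ lies in $\ker A_S$. Therefore

$$-\frac d{dt}D\big(\nabla R(x(t)),\mu\big)=(\mu-x)\cdot\nabla^2R\,\dot x=(1-t)\,\dot x\cdot\nabla^2R\,\dot x=\frac{1-t}{2t^2}\lambda^2 .$$

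Integrating gives Eq. (7). $\square$

### 5.3. Main result

THEOREM 5.2 (APPROXIMATE BUDGET ADDITIVITY). *Under the power cost, every crowd with a point belief satisfies*

$$V^*\le O(\log(m\Delta))\cdot V .$$

*The implied constant is absolute.*

PROOF. We use the following estimate, which we call the Scale Lemma and prove in the next subsection. Whenever $\lambda>0$,

$$|z_i|\le2K^2\lambda\,\min\Big\{\frac{\sigma}{\ell_i^{1/4}},\frac{\ell_i^{1/4}}{\sigma}\Big\},\qquad\text{where }\sigma=\min\{\lambda^{1/3},\lambda^{-1}\}. \tag{8}$$

Thus the speed $\lambda$ determines the order of magnitude of the slacks that are moving. We divide the curve according to its speed, bound the length of each part, and then show that the parts move essentially different slacks.

*Lengths.* Reparametrize the curve by $s=\ln(T/t)\ge0$. Then $(1-t)/t=e^s/T-1\ge s/T$, so Eq. (7) gives

$$\int_0^\infty s\lambda^2\,ds\le2TV .$$

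For each integer $h$, let $E_h$ be the set of $s$ at which $2^h\le\lambda<2^{h+1}$, and let $L_h=\int_{E_h}\lambda\,ds$. Writing $|E_h|$ for Lebesgue measure, we have $L_h\le2^{h+1}|E_h|$ and $\int_{E_h}s\,ds\ge|E_h|^2/2$. Hence $L_h^2\le8\int_{E_h}s\lambda^2ds$, and

$$\sum_hL_h^2\le16\,TV. \tag{9}$$

*Individual slacks.* Let $X_i$ be the maximum of $\ell_i$ along the curve. Let $I_i$ be the set of $s$ at which $\ell_i\ge X_i/16$, and put

$$a_{ih}=\int_{I_i\cap E_h}|z_i|\,ds .$$

The function $\ell_i^{3/4}$ changes at rate $\frac34|z_i|$. If the curve stays in $I_i$, the net change of this function is at most its variation on $I_i$. Otherwise that variation is at least $\frac78X_i^{3/4}$, while the net change is at most $X_i^{3/4}$. Since $\frac87\cdot\frac34<1$, in both cases

$$\big|\ell_i(x_k)^{3/4}-\ell_i(x_0)^{3/4}\big|\le\sum_ha_{ih}. \tag{10}$$

We have two bounds on the numbers $a_{ih}$. Minkowski's integral inequality gives

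$$\sum_ia_{ih}^2\le L_h^2 .$$

For the second, let $\alpha_i=\frac14\log_2X_i$ and $\beta_h=\min\{h/3,-h\}$. On $I_i\cap E_h$, the quantities $\ell_i^{1/4}$ and $\sigma$ are within a factor $2$ of $2^{\alpha_i}$ and $2^{\beta_h}$ respectively. So Eq. (8) gives

$$a_{ih}\le8K^2\,2^{-|\alpha_i-\beta_h|}L_h .$$

*Summation.* A half-open interval of length one contains $\beta_h$ for at most four integers $h$. Let $p=\lceil3\log_2K\rceil$. For a fixed $i$, at most $8p$ integers $h$ satisfy $|\alpha_i-\beta_h|<p$. The sum of $4^{-|\alpha_i-\beta_h|}$ over the other integers is $O(4^{-p})=O(K^{-6})$. Applying Cauchy–Schwarz to the two groups separately,

$$\Big(\sum_ha_{ih}\Big)^2\le16p\sum_ha_{ih}^2+O(K^{-2})\sum_hL_h^2 .$$

Sum this over the $m\le K$ slacks. By Eqs. (5), (10) and (9),

$$D(q_0,x_k)\le O(\log K)\,TV .$$

Lemma 3.2 now gives $V^*\le V+D(q_0,x_k)/T=O(\log K)\,V$. $\square$

COROLLARY 5.3. *For point beliefs and arbitrary budgets, the power cost has the following price of splitting:*

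(a) $O(\log(m+\|c\|_1))$ *if $A$ is totally unimodular;*

(b) $O(\log d)$ *for the securities "candidate $i$ finishes in position $j$" in a ranking of $d\ge2$ candidates;*

(c) $O(n^2\log(2nN))$*, for a suitable description $Ax\le c$, if the $n$ securities have integer payoffs in $[-N,N]$.*

PROOF. In case (a), expanding a subdeterminant along the column $c$ shows that $\Delta\le\max\{1,\|c\|_1\}$.

For (b), keep the coordinates $x_{ij}$ with $i,j<d$. By Birkhoff's theorem, $\mathcal M$ is given by $d^2$ inequalities: entries are nonnegative, row and column sums are at most $1$, and the total is at least $d-2$. Up to sign, the rows of $A$ are indicators of sets from two laminar families. So $A$ is totally unimodular, and $\|c\|_1\le3d$.

For (c), every facet is spanned by $n$ outcomes. There are therefore at most $(2N+1)^{n^2}$ facets. By Cramer's rule, each has integer coefficients of size at most $n!N^n$. Hence $\Delta\le(n+1)!\,(n!N^n)^{n+1}$. $\square$

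### 5.4. Scale Lemma

We work in the subspace

$$\widehat W=\{(y_0,\ y_0c-Ax):y_0\in\mathbb R,\ x\in\mathbb R^n\}\subset\mathbb R^{m+1},$$

and identify $W$ with the part where $y_0=0$. A *circuit* is a nonzero vector of $\widehat W$ with minimal support. A vector $\gamma$ *conforms* to $y$ if $\gamma_iy_i>0$ whenever $\gamma_i\ne0$. We use two standard facts.

— Every vector of $\widehat W$ is a sum of at most $m+1$ circuits that conform to it [Rockafellar 1969]. In particular, each of these circuits is bounded entrywise by the vector in absolute value.

— The nonzero entries of a circuit differ in absolute value by a factor of at most $\Delta$. Indeed, by Cramer's rule a circuit is proportional to a vector whose nonzero entries are, up to sign, subdeterminants of $[A\mid c]$.

If $x$ is a vertex of $\mathcal M$, then $(1,\ell(x))$ is a circuit. So all slacks are at most $\Delta$ on $\mathcal M$.

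LEMMA 5.4 (SCALE LEMMA). *Eq. (8) holds for every $i$.*

PROOF. Note that $\sigma\le1$ and $\lambda\sigma=\min\{\lambda^{4/3},1\}$.

*Large slacks.* Decompose $\xi$ into conforming circuits. Each circuit $\gamma$ has $\sum_j\ell_j^{-1/2}\xi_j\gamma_j>0$. By Eq. (6), it must be nonzero at some $j\in S$, and there $|\gamma_j|\le\xi_j=\ell_j$. It follows that

$$|\xi_i|\le K\max_{j\in S}\ell_j .$$

For $j\in S$ we have $\ell_j^{3/4}=z_j\le\lambda$. Hence $\ell_j\le\min\{\lambda^{4/3},\Delta\}\le K\lambda\sigma$, and

$$|z_i|\le K^2\lambda\sigma/\ell_i^{1/4}.$$

*Small slacks.* Put $\theta=\sigma/(2K)$ and $H=\{j:\ell_j^{1/4}\le\theta\}$. It remains to prove that $|z_i|\le K\lambda\,\ell_i^{1/4}/\theta$. For $i\notin H$ this follows from $|z_i|\le\lambda$, so let $i\in H$.

Let $y=\ell-\xi$. Then $(1,y)\in\widehat W$, and $y$ vanishes on $S$. For $j\in H$,

$$|y_j|\le\theta^4+\lambda\theta<1/K .$$

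In a conforming decomposition of $(1,y)$, some circuit has zeroth entry at least $1/(m+1)$. All its nonzero entries are then at least $1/K$ in absolute value, so it vanishes on $H\cup S$. Rescale it to $(1,y^*)$. The vector $y-y^*$ lies in $W$, vanishes on $S$, and agrees with $y$ on $H$.

If $y_i\ne0$, choose a circuit $\gamma$ that conforms to $y-y^*$ and has $|\gamma_i|=1$. Its entries are at most $\Delta$ in absolute value. Using conformity and then Eq. (6),

$$\ell_i^{-1/2}|y_i|\le\sum_{j\in H}\ell_j^{-1/2}y_j\gamma_j=\sum_{j\in H}\ell_j^{1/2}\gamma_j+\sum_{j\notin H}\ell_j^{-1/2}\xi_j\gamma_j .$$

For $j\in H$ we have $\ell_j^{1/2}\le\theta^2\le\lambda/\theta$. For $j\notin H$ we have $\ell_j^{-1/2}|\xi_j|=\ell_j^{-1/4}|z_j|\le\lambda/\theta$. Thus $\ell_i^{-1/2}|y_i|\le m\Delta\lambda/\theta$, which is also true if $y_i=0$. Finally,

$$\ell_i^{-1/4}|z_i|=\ell_i^{-1/2}|\xi_i|\le\ell_i^{1/2}+\ell_i^{-1/2}|y_i|\le K\lambda/\theta .\qquad\square$$

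## 6. LOWER BOUNDS

All examples in this section use point beliefs.

### 6.1. Small trades

Fix $x^*\in\operatorname{int}\mathcal M$. If prices did not move, one dollar would cover exactly the trades in

$$\mathcal A=\{\delta:\delta\cdot(x^*-\omega)\le1\ \ \forall\omega\in\Omega\}.$$

If $\mathcal M=\{x:Ax\le c\}$, then by polarity $\mathcal A$ is the convex hull of the vectors $-A_i/\ell_i(x^*)$.

Given a vector $u$ and a positive semidefinite matrix $Q$, let

$$\Psi(w)=u\cdot w-\tfrac12w^{\mathsf T}Qw .$$

In the *linearized game*, $w$ starts at $0$, and trader $j$ adds to it a vector of $b_j\mathcal A$ so as to maximize $\Psi$. The crowd gains the final value of $\Psi$. The single trader gains the maximum of $\Psi$ over $B\mathcal A$.

LEMMA 6.1. *Suppose that $\nabla C$ is locally Lipschitz. There is a positive semidefinite $Q$ with largest diagonal entry $1$ such that the following holds for all $u$ and $b_1,\dots,b_k$. If each trader in the linearized game has a unique optimal trade and the crowd's gain is positive, then the ratio of the two gains is a lower bound on the price of splitting for budgets proportional to $b_1,\dots,b_k$. For the quadratic cost we can take $Q=I$.*

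PROOF. By Rademacher's theorem, $C$ is twice differentiable almost everywhere. Its Hessian cannot vanish almost everywhere on an open set $\{q:\|\nabla C(q)-x^*\|<\epsilon\}$. Otherwise the nonempty set $\{q:\nabla C(q)=x^*\}$ would be open and closed, and $x^*$ would be the only price.

So there are states $q^{(s)}$ with prices $x^{(s)}\to x^*$ and Hessians $h_sQ_s$, where $h_s>0$ and $Q_s$ has largest diagonal entry $1$. Pass to a subsequence along which $Q_s\to Q$. Choose $\tau_s>0$ so small that $\tau_sh_s\to0$ and

$$\frac{C(q^{(s)}+\tau_sw)-C(q^{(s)})-\tau_s\,x^{(s)}\cdot w}{\tau_s^2h_s}\ \longrightarrow\ \tfrac12w^{\mathsf T}Qw$$

uniformly on bounded sets.

Open the market at $q^{(s)}$, with belief $x^{(s)}+\tau_sh_su$ and budgets $\tau_sb_j$. Write states as $q^{(s)}+\tau_sw$. The expected profit from the opening state, divided by $\tau_s^2h_s$, converges to $\Psi(w)$. The worst loss of a trade $\tau_s\delta$, divided by $\tau_s$, converges to $\max_\omega\delta\cdot(x^*-\omega)$. Both limits are uniform for bounded $w$ and $\delta$.

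The feasible sets are convex, so they converge in Hausdorff distance to $b_j\mathcal A$ for trader $j$, and to $B\mathcal A$ for the single trader. By induction on $j$, the trades of the crowd converge to those of the linearized game. Both rescaled gains therefore converge as well. $\square$

### 6.2. All market makers

THEOREM 6.2. *For every sufficiently large $k$ there is a market with two securities in which every market maker with locally Lipschitz prices has price of splitting at least*

$$\tfrac12\ln k-\ln\ln k-O(1)$$

*for $k$ equal budgets. Its payoff polygon has an integer description with $m\Delta\le k^{O(1)}$.*

PROOF. We arrange that trader $j$ buys $1/j$ units of the first security at a thin margin. The single trader buys about the same total at a much wider margin.

*The market.* For $1\le j\le k$ let $\alpha_j=1/j$. For $0\le j\le k$ let $u_j=\sum_{i=j+1}^{k+1}1/i$. Let $f$ be the convex piecewise linear function on $[0,1]$ that vanishes on $[0,\alpha_k]$ and has slope $(u_j+u_{j+1})/2$ on $[\alpha_{j+1},\alpha_j]$.

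For $j\ge1$, the function $\alpha\mapsto u_j\alpha-f(\alpha)$ is maximized at $\alpha_j$. Call its maximum $F_j$. Its slopes have absolute value at least $1/(2k+2)$, and the points $0,\alpha_k,\dots,\alpha_1$ are at least $1/k^2$ apart. Hence

$$F_j\ge\frac1{4k^3},\qquad F_j\ge u_j\alpha_i-f(\alpha_i)+\frac1{4k^3}\quad(i\ne j). \tag{11}$$

Also $F_k=\frac1{k(k+1)}$ and $F_{j+1}\ge u_{j+1}\alpha_j-f(\alpha_j)=F_j-\frac1{j(j+1)}$. It follows that $F_j\le1/j$.

Let $\beta_j\in[0,k]$ be $f(\alpha_j)$ rounded down to a multiple of $k^{-4}$, and let $\eta=k^{-6}$. Consider the $2k+1$ vectors

$$a_j=(\alpha_j,\eta\beta_j),\qquad a_j'=(\eta\beta_j,\alpha_j),\qquad a_0=-\eta^2(1,1).$$

Let $\mathcal M$ be the set of $x$ with $1+a\cdot x\ge0$ for each of these vectors $a$, and let $\Omega$ be its vertex set. The vectors $a_k,a_k',a_0$ surround the origin, so $\mathcal M$ is bounded. Clearing denominators in each inequality gives $m\Delta\le k^{O(1)}$.

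Take $x^*=0$, so that $\mathcal A$ is the convex hull of the vectors above. Let $Q$ be given by Lemma 6.1. The market is symmetric in the two securities, so we may assume $Q_{11}=1$. All entries of $Q$ lie in $[-1,1]$. Take $b_j=1$ and $u=(u_0,-1/\eta)$.

*The crowd.* We claim that the unique optimal trade of trader $j$ is $a_j$. The gradient of $\Psi$ at $a_1+\dots+a_j$ is

$$G=\big(u_j+O(\eta k^2),\ -1/\eta+O(k)\big).$$

Consequently, for $1\le i\le k$,

$$G\cdot a_i=u_j\alpha_i-f(\alpha_i)+O(k^{-4}),\qquad G\cdot a_i'<0,\qquad G\cdot a_0=O(\eta),$$

with absolute implied constants. For large $k$, Eq. (11) shows that $a_j$ is the unique maximizer of $G\cdot\delta$ over $\mathcal A$. Since $\Psi$ is concave, the claim follows by induction on $j$. The crowd gains

$$\Psi\Big(\sum_ja_j\Big)=\sum_j\big(F_j+\tfrac12\alpha_j^2\big)+o(1)\le\ln k+O(1).$$

*The single trader.* Let $j=\lceil k/\ln k\rceil$ and $X=k/j$. The trade $ka_j$ is affordable. Since $f(\alpha_j)\le u_j\alpha_j$ and $u_0-u_j\ge\ln j$,

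$$\Psi(ka_j)\ge(u_0-u_j)X-\tfrac12X^2-o(1)\ge\tfrac12\ln^2k-\ln k\,\ln\ln k-o(1).$$

Dividing the two gains and applying Lemma 6.1 proves the theorem. $\square$

### 6.3. The standard market makers

The log-partition cost can be as bad as any market maker: almost all of the crowd's gain may come from its first member.

PROPOSITION 6.3. *For every $k\ge2$ and $\epsilon>0$, there is a market with four outcomes in which the log-partition cost has price of splitting at least $k-\epsilon$ for $k$ equal budgets.*

PROOF. Fix $\gamma>0$ and let $N\to\infty$. Take the outcomes $(0,0),(1,0),(0,1),(N^2,1)$, the belief $(3/4,\gamma/N^2)$, and $B=1/(2N)$. Write states as $(s/N,\ N(s'-1))$, so that

$$C=\ln\big(1+e^{s/N}+e^{N(s'-1)}+e^{N(s+s'-1)}\big).$$

Open the market at $s=s'=0$. In every state, $N(C-C(q_0))\ge s/2-o(1)$. So $N$ times the total gain is at most $s/4+\gamma s'+o(1)$. Both bounds are asymptotically exact for fixed $s,s'\ge0$ with $s+s'<1$, and the worst outcome of such a trade is $(0,0)$. In particular, $NV^*\ge1/4-o(1)$.

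The outcome $(0,0)$ limits the first trader to $s\le1/k+o(1)$. He can afford to come arbitrarily close to $(s,s')=(1/k,\,1-1/k)$. His optimal trade must therefore have $s'\ge1-1/k-o(1)$.

Every state visited satisfies $0\le C\le C(q_0)+B=O(1)$. This forces $s'\le1+o(1)$ and $s+s'\le1+o(1)$. Together with the constraint for the outcome $(0,1)$, it also shows that no trader lowers $s'$ by more than $O(1/N)$. So the final state has $s\le1/k+o(1)$, and

$$NV\le\frac1{4k}+\gamma+o(1).$$

Now take $\gamma$ small. $\square$

The quadratic cost cannot replace the power cost in Theorem 5.2. Consider $n+1$ binary events, where event $0$ implies all the others. The payoff polytope is $\{y:0\le y_0\le y_i\le1\text{ for }1\le i\le n\}$. Its constraint matrix is totally unimodular, so the power cost has price of splitting $O(\log(n+1))$.

PROPOSITION 6.4. *In this market the quadratic cost has price of splitting at least $n/4$ for crowds with arbitrary budgets.*

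PROOF. Let $N\to\infty$. Choose $x^*$ with coordinate $0$ equal to $1/2$ and with slacks $y_i-y_0=N^{2(i-n-1)}$. Take $n$ traders with $b_j=N^{2(j-n)-1}$. Then $b_j\mathcal A$ converges to the cone generated by $e_i-e_0$ for $1\le i\le j$, and $B\mathcal A$ converges to the cone with $j=n$. Optimal trades in the linearized game are Euclidean projections, so they converge to the optimal trades for these cones.

Let $u=(0,2,3,\dots,n+1)$. In the limit, trader $j$ buys one unit of $e_j-e_0$. Indeed, after this trade the derivative of $\Psi$ along $e_i-e_0$ is $i-j\le0$ for $i\le j$, with equality for $i=j$. Each trader gains $1$, so the crowd gains $n$. The single trader gains $(n+1)^2/4$ by buying $(n+1)/2$ units of $e_n-e_0$. Apply Lemma 6.1. $\square$

## 7. CONCLUSIONS

A crowd of like-minded small traders can do a logarithmic fraction of the work of one large trader in any market, provided the market maker is chosen well. For $k$ equal budgets, the best factor that market makers with locally Lipschitz prices can guarantee across all markets is $(\frac12+o(1))\ln k$, and the quadratic cost attains it. For point beliefs and a fixed market with an integer description, the power cost gives the factor $O(\log(m\Delta))$ however finely the money is divided.

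These guarantees concern the improvement in the forecast and do not say that the final prices coincide. Two questions remain open. Our lower bound uses large subdeterminants, so a constant factor may be possible for all totally unimodular markets. We also do not know the best factor for $n$ arbitrary binary securities, for which we have shown $O(n^2\log n)$.

## REFERENCES

ABERNETHY, J., CHEN, Y., AND VAUGHAN, J. W. 2011. An optimization-based framework for automated market-making. In *ACM Conference on Electronic Commerce*.

BURGER, M., GILBOA, G., MOELLER, M., ECKARDT, L., AND CREMERS, D. 2016. Spectral decompositions using one-homogeneous functionals. *SIAM Journal on Imaging Sciences 9*.

CHEN, Y., FORTNOW, L., LAMBERT, N., PENNOCK, D. M., AND WORTMAN, J. 2008. Complexity of combinatorial market makers. In *ACM Conference on Electronic Commerce*.

DADUSH, D., HUIBERTS, S., NATURA, B., AND VÉGH, L. A. 2020. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. In *STOC*.

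DEVANUR, N. R., DUDÍK, M., HUANG, Z., AND PENNOCK, D. M. n.d. Prediction markets with budget constraints and set theoretic beliefs. Manuscript.

DEVANUR, N. R., DUDÍK, M., HUANG, Z., AND PENNOCK, D. M. 2015. Budget constraints in prediction markets. In *UAI*. arXiv:1510.02045.

EFRON, B., HASTIE, T., JOHNSTONE, I., AND TIBSHIRANI, R. 2004. Least angle regression. *Annals of Statistics 32*.

EISENBERG, E. AND GALE, D. 1959. Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics 30*.

FORTNOW, L. AND SAMI, R. 2012. Multi-outcome and multidimensional market scoring rules. arXiv:1202.1712.

GRÜNWALD, P. D. AND DAWID, A. P. 2004. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics 32*.

HANSON, R. 2007. Logarithmic market scoring rules for modular combinatorial information aggregation. *Journal of Prediction Markets 1*.

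KROER, C., DUDÍK, M., LAHAIE, S., AND BALAKRISHNAN, S. 2016. Arbitrage-free combinatorial market making via integer programming. In *ACM Conference on Economics and Computation*.

MANSKI, C. F. 2006. Interpreting the predictions of prediction markets. *Economics Letters 91*.

ROCKAFELLAR, R. T. 1969. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*. University of North Carolina Press.

SELTEN, R. 1998. Axiomatic characterization of the quadratic scoring rule. *Experimental Economics 1*.

STEWART, G. W. 1989. On scaled projections and pseudoinverses. *Linear Algebra and Its Applications 112*.

TODD, M. J. 1990. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research 38*.

VAVASIS, S. A. AND YE, Y. 1996. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming 74*.
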